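\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\st}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert_{2}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\xbar}{\overline{\mathbf{x}}}
\newcommand{\tran}{^{\mathrm{T}}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Accuracy of Gradient Support Pursuit\\ via a Single Scalar Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the accuracy guarantee that Bahmani, Boufounos, and Raj stated for Gradient Support Pursuit with a norm constraint, their algorithm for 1-bit Compressive Sensing (CS). One scalar inequality shows that the estimation error has only a small component along a sparse direction in which the slope of the cost is nonpositive. The guarantee follows by substituting two such directions. No averaged Hessians or operator norm estimates are needed. With the same hypotheses, the argument also lowers the contraction factor from $\mu^2-\mu$ to $(\mu-1)/\sqrt2$, where $\mu$ is the Stable Restricted Hessian constant.
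\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} 1-bit Compressive Sensing (CS) a sparse signal must be estimated from the signs of its linear measurements \cite{BB}. When the measurements are noisy, a likelihood approach leads to the minimization of a non-quadratic cost over sparse vectors of bounded length. Bahmani, Boufounos, and Raj \cite{BBR} treat this problem with a norm-constrained version of Gradient Support Pursuit (GraSP) \cite{BRB}. Their main theorem bounds the error after each iteration when the cost has a Stable Restricted Hessian (SRH). This condition limits the ratio of the extreme curvatures at each point, but lets their scale change from point to point.

Existing analyses handle the steps of such algorithms by separate estimates. In \cite{BBR} the theorem is deduced from two lemmas, one for support identification and one for the inner minimization, whose proofs are to be adapted from \cite{BRB}. Those proofs rest in turn on bounds for the diagonal and off-diagonal blocks of a Hessian averaged along a segment. For the squared error with no norm constraint, GraSP is the CoSaMP algorithm of Needell and Tropp \cite{NT}. The most economical analysis of CoSaMP that we know is due to Foucart \cite{F}, \cite[Theorem 6.27]{FR}, and works with the operator norm of restrictions of $\vc I-\vc A\tran\vc A$, where $\vc A$ is the measurement matrix. Its constants are refined in \cite{SXL,SL,ZL}. Related algorithms for general costs are studied in \cite{YLZ,NNW,JTK}, under conditions whose curvature scale does not depend on the location.

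In this paper we prove the theorem of \cite{BBR}, with its hypotheses and constants, from one inequality. Sections \ref{sec:problem} and \ref{sec:alg} recall the problem and the algorithm. Section \ref{sec:acc} states the theorem and explains what the new proof removes and what it inherits, and Section \ref{sec:conc} concludes. The complete proof is in Appendix \ref{app:proofs}. As a by-product we obtain smaller constants in Appendix \ref{app:const}.

\paragraph*{Notation}
Boldface letters stand for vectors and matrices, and calligraphic letters for index sets. A vector $\vc v$ is $k$-sparse if its support $\supp(\vc v)$ has at most $k$ elements. We write $\vc v|_{\st I}$ for the vector that agrees with $\vc v$ on $\st I$ and is zero elsewhere. Keeping $k$ entries of largest magnitude, with ties broken arbitrarily, gives $\vc v_k$, a $k$-sparse vector nearest to $\vc v$. Finally, $\widehat{\vc v}:=\vc v/\norm{\vc v}$ for $\vc v\ne\vc 0$, and $\widehat{\vc 0}:=\vc 0$. Thus $\norm{\widehat{\vc v}}\le1$ and $\ip{\vc v}{\widehat{\vc v}}=\norm{\vc v}$ for every $\vc v$.

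\section{Problem Formulation}\label{sec:problem}

Let $\vc x^\star\in\mathbb R^n$ be an $s$-sparse unit vector. We observe $y_i=\mathrm{sgn}(\eta\ip{\vc a_i}{\vc x^\star}+e_i)$ for $i=1,\dots,m$, where $\eta>0$ and the $e_i$ are independent standard normal variables. With $\Phi$ denoting their distribution function, the loss used in \cite{BBR} is
\[
f_0(\vc x):=-\frac1m\sum_{i=1}^m\log\Phi\left(y_i\ip{\vc a_i}{\vc x}\right),
\]
and it is to be minimized over the $s$-sparse vectors in the unit ball. The form of $f_0$ plays no role in the guarantee. We therefore consider any twice continuously differentiable cost $f:\mathbb R^n\to\mathbb R$ and a ball of any radius $r>0$.

\section{Algorithm}\label{sec:alg}

\begin{alg}[GraSP with Bounded Thresholding \cite{BBR}]\label{alg:grasp}
Start from $\vc x^{(0)}=\vc 0$, and for $t=0,1,\dots$ perform the following steps.
\begin{enumerate}
\item Set $\st Z=\supp\left([\nabla f(\vc x^{(t)})]_{2s}\right)$.
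\item Set $\st T=\supp(\vc x^{(t)})\cup\st Z$.
\item Let $\vc b$ minimize $f$ over $\{\vc x:\supp(\vc x)\subseteq\st T,\ \norm{\vc x}\le r\}$.
\item Set $\vc x^{(t+1)}=\vc b_s$.
\end{enumerate}
\end{alg}

The set in step 3 is convex and compact, so a minimizer exists. Every iterate is $s$-sparse with norm at most $r$, and $|\st T|\le3s$.

\section{Accuracy Guarantees}\label{sec:acc}

We first recall the curvature condition.

\begin{defn}[Stable Restricted Hessian \cite{BBR}]
For a $k$-sparse $\vc x$ with $\norm{\vc x}\le r$, let $\alpha_k(\vc x)$ and $\beta_k(\vc x)$ be the tightest constants for which
\begin{equation}\label{eq:srh}
\beta_k(\vc x)\norm{\boldsymbol\Delta}^2\le\boldsymbol\Delta\tran\nabla^2f(\vc x)\boldsymbol\Delta\le\alpha_k(\vc x)\norm{\boldsymbol\Delta}^2
\end{equation}
whenever $|\supp(\boldsymbol\Delta)\cup\supp(\vc x)|\le k$. The cost $f$ has $(\mu_k,r)$-SRH if $0<\beta_k(\vc x)\le\alpha_k(\vc x)\le\mu_k\beta_k(\vc x)$ at all such $\vc x$.\footnote{In \cite{BBR} this is written as $1\le\alpha_k(\vc x)/\beta_k(\vc x)\le\mu_k$, with the positivity of the curvature left implicit.}
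\end{defn}

\begin{thm}[{\cite[Theorem 1]{BBR}}]\label{thm:main}
Suppose that $f$ has $(\mu_{4s},r)$-SRH, and write $\mu=\mu_{4s}$. Fix an $s$-sparse $\xbar$ with $\norm{\xbar}\le r$, and a number $\epsilon$ such that
\begin{equation}\label{eq:eps}
\norm{[\nabla f(\xbar)]_{3s}}\le\epsilon\,\beta_{4s}(\vc x)\qquad\text{for all $4s$-sparse $\vc x$ with }\norm{\vc x}\le r.
\end{equation}
Then every iteration of Algorithm \ref{alg:grasp} satisfies
\[
\norm{\vc x^{(t+1)}-\xbar}\le(\mu^2-\mu)\norm{\vc x^{(t)}-\xbar}+2(\mu+1)\epsilon.
\]
\end{thm}

For 1-bit CS take $f=f_0$, $r=1$, and $\xbar=\vc x^\star$. If the SRH holds with $\mu\le(1+\sqrt3)/2$, summing a geometric series bounds the error of $\vc x^{(t)}$ by $2^{-t}+2(3+\sqrt3)\epsilon$, as in \cite{BBR}.

The proof in Appendix \ref{app:proofs} simplifies the earlier arguments in three ways.
\begin{enumerate}
\item \emph{Identification and minimization need only one estimate.} Each of these steps supplies a direction of nonpositive slope, and Lemma \ref{lem:slope} uses nothing more. For identification the direction is \eqref{eq:w}. Two substitutions thus replace the pair of separately proved estimates found in \cite[Lemmas 1, 2]{BRB} and, for the squared error, in \cite[Lemmas 5, 7]{SXL} and \cite[Lemmas 3.2, 3.3]{ZL}.
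\item \emph{No matrix estimates are needed.} A slope is a scalar, so the ordinary mean value theorem applies, and \eqref{eq:srh} is invoked at one point for two vectors. The curvature scale at that point cancels. There is no averaged Hessian, no operator norm, and no comparison between SRH bounds of different orders.
\item \emph{No inequality has to be solved for the error of $\vc b$.} At $\vc b$ the lemma bounds the sum of two distances in terms of their difference. The sum already dominates the error after pruning, and the difference is at most the norm of the part of $\xbar$ outside $\st T$.
\end{enumerate}

This reduction is our contribution; the ingredients are standard. The plan of first bounding the part of $\xbar$ outside $\st T$, the comparison \eqref{eq:greedy}, and the use of the triangle inequality for pruning come from \cite{NT,BRB}. Polarization is used as by Cand\`es \cite[Lemma 2.1]{C}. For the squared error, Lemma \ref{lem:slope} amounts to the familiar bilinear form of the restricted isometry property \cite[Lemma 1]{SXL}, and \eqref{eq:first} corresponds to the known bound \cite[Lemma 7]{SXL}. Testing a constrained minimizer against the restriction of the target also appears in \cite[Section 4.2.3]{YLZ}.

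\section{Conclusion}\label{sec:conc}

The guarantee for norm-constrained GraSP follows from one inequality for directional derivatives, applied at the current iterate and at the inner minimizer. Since only the sign of the derivative matters, an active norm constraint requires no additional argument. As in \cite{BBR}, the application to 1-bit CS is conditional on the loss $f_0$ having the SRH.

\appendices

\section{Proofs}\label{app:proofs}

Throughout, the hypotheses of Theorem \ref{thm:main} are in force. In particular, $\mu\ge1$ and $\epsilon\ge0$.

\begin{lem}\label{lem:slope}
Let $\norm{\vc x}\le r$, let $\vc w$ be $3s$-sparse with $\norm{\vc w}\le1$, and suppose that $\vc x$, $\xbar$, and $\vc w$ are supported in a common set $\st S$ with $|\st S|\le4s$. If $\ip{\nabla f(\vc x)}{\vc w}\le0$, then
\[
(\mu+1)\ip{\vc x-\xbar}{\vc w}\le(\mu-1)\norm{\vc x-\xbar}+2\epsilon.
\]
\end{lem}

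\begin{proof}
Put $\vc d=\vc x-\xbar$ and $\vc u=\widehat{\vc d}$. The mean value theorem for the scalar function $\ip{\nabla f(\cdot)}{\vc w}$ gives a point $\boldsymbol\xi$ on the segment from $\xbar$ to $\vc x$ at which $\vc H=\nabla^2f(\boldsymbol\xi)$ satisfies $\vc w\tran\vc H\vc d=\ip{\nabla f(\vc x)-\nabla f(\xbar)}{\vc w}$. This point is supported in $\st S$ and has norm at most $r$. With $\beta=\beta_{4s}(\boldsymbol\xi)$, the assumptions on $\vc w$ and \eqref{eq:eps} give
\begin{equation}\label{eq:upper}
\vc w\tran\vc H\vc d\le-\ip{\nabla f(\xbar)}{\vc w}\le\epsilon\beta.
\end{equation}
On the other hand, \eqref{eq:srh} applies at $\boldsymbol\xi$ to $\vc u\pm\vc w$, and $\norm{\vc u}^2+\norm{\vc w}^2\le2$. Hence
\begin{align*}
4\,\vc w\tran\vc H\vc u
&=(\vc u+\vc w)\tran\vc H(\vc u+\vc w)-(\vc u-\vc w)\tran\vc H(\vc u-\vc w)\\
&\ge\beta\norm{\vc u+\vc w}^2-\mu\beta\norm{\vc u-\vc w}^2\\
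&\ge2\beta\big((\mu+1)\ip{\vc u}{\vc w}-(\mu-1)\big).
\end{align*}
Multiply by $\norm{\vc d}/(2\beta)$ and use \eqref{eq:upper}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $\vc v=\xbar|_{\st T^c}$. We apply Lemma \ref{lem:slope} twice, both times with $\st S=\st T\cup\supp(\xbar)$.

\emph{At $\vc x^{(t)}$.} Put $\vc g=\nabla f(\vc x^{(t)})$, $\st R=\supp(\vc x^{(t)})\cup\supp(\xbar)$, and $\vc z=\vc g|_{\st Z\setminus\st R}$. Since $|\st R|\le2s$, step 1 ensures $\norm{\vc g|_{\st R}}\le\norm{\vc g|_{\st Z}}$. Removing the common entries leaves
\begin{equation}\label{eq:greedy}
\norm{\vc g|_{\st R\setminus\st Z}}\le\norm{\vc z}.
\end{equation}
The $s$-sparse vector $\vc v$ and the $2s$-sparse vector $\vc z$ are supported in the disjoint sets $\st R\setminus\st Z$ and $\st Z\setminus\st R$. Therefore
\begin{equation}\label{eq:w}
\vc w=-(\widehat{\vc v}+\widehat{\vc z})/\sqrt2
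\end{equation}
is $3s$-sparse, has norm at most $1$, and satisfies $\sqrt2\ip{\vc g}{\vc w}\le\norm{\vc g|_{\st R\setminus\st Z}}-\norm{\vc z}\le0$. The error $\vc x^{(t)}-\xbar$ equals $-\vc v$ on $\st T^c$ and vanishes outside $\st R$, so its inner product with $\vc w$ is $\norm{\vc v}/\sqrt2$. The lemma gives
\begin{equation}\label{eq:first}
\frac{\mu+1}{\sqrt2}\norm{\vc v}\le(\mu-1)\norm{\vc x^{(t)}-\xbar}+2\epsilon.
\end{equation}

\emph{At $\vc b$.} Put $\vc h=\vc b-\xbar|_{\st T}$, so that $\vc b-\xbar=\vc h-\vc v$ with $\vc h\perp\vc v$. Let $p=\norm{\vc h}$ and $q=\norm{\vc b-\xbar}$. The segment from the minimizer $\vc b$ to $\xbar|_{\st T}$ is feasible in step 3, so $\ip{\nabla f(\vc b)}{\vc h}\le0$. The lemma with the $3s$-sparse vector $\vc w=\widehat{\vc h}$ gives $(\mu+1)p\le(\mu-1)q+2\epsilon$, that is,
\begin{equation}\label{eq:second}
q+p\le\mu(q-p)+2\epsilon.
\end{equation}

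Finally, $\norm{\vc b_s-\vc b}\le p$ because $\xbar|_{\st T}$ is $s$-sparse. The triangle inequality on each side of \eqref{eq:second} yields
\begin{equation}\label{eq:last}
\norm{\vc x^{(t+1)}-\xbar}\le q+p\le\mu\norm{\vc v}+2\epsilon.
\end{equation}
By \eqref{eq:first} we have $\norm{\vc v}\le(\mu-1)\norm{\vc x^{(t)}-\xbar}+2\epsilon$, and the theorem follows.
\end{proof}

\section{On the constants of \cite{BBR}}\label{app:const}

Inequalities \eqref{eq:first} and \eqref{eq:second} contain more than Theorem \ref{thm:main} requires.

\begin{thm}
Under the hypotheses of Theorem \ref{thm:main},
\[
\norm{\vc x^{(t+1)}-\xbar}\le\frac{\mu-1}{\sqrt2}\norm{\vc x^{(t)}-\xbar}+(2+\sqrt2)\epsilon.
\]
\end{thm}

\begin{proof}
Since $q^2-p^2=\norm{\vc v}^2$, multiplying \eqref{eq:second} by $q+p$ gives $(q+p)(q+p-2\epsilon)\le\mu\norm{\vc v}^2$. It follows that $q+p\le\sqrt\mu\norm{\vc v}+2\epsilon$, as otherwise both factors on the left would exceed $\sqrt\mu\norm{\vc v}$. Since $\mu+1\ge2\sqrt\mu$, inequality \eqref{eq:first} gives
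\[
\sqrt\mu\norm{\vc v}\le\frac{\mu-1}{\sqrt2}\norm{\vc x^{(t)}-\xbar}+\sqrt2\,\epsilon.
\]
Combine these bounds with the first inequality in \eqref{eq:last}.
\end{proof}

The range in which contraction is guaranteed thus grows from $\mu<(1+\sqrt5)/2$ to $\mu<1+\sqrt2$. For the unconstrained squared error, the longer analyses in \cite{FR,SXL,ZL} cover a wider range still.

\end{document}
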